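# How many samples does it take to compute a neural network? – Sharp and computable phase transitions for semialgebraic architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of an unknown neural network (NN) of known architecture from point samples, to uniform accuracy $\epsilon$. We treat every fixed architecture with bounded weights, continuous semialgebraic layers (such as ReLU layers) and closed semialgebraic weight constraints, described with rational coefficients. Each such architecture has a sharp phase transition at an exponent $\alpha$. As $\epsilon\to0$, every method needs $\epsilon^{-\alpha+o(1)}$ samples, even if it is adaptive, randomised, computationally unlimited and given exact function values. For every $\delta>0$, a deterministic Turing machine computes weights for the same architecture in total time $O(\epsilon^{-\alpha-\delta})$, from samples with $O(\log(1/\epsilon))$ digits. A single procedure takes the architecture and $\delta$, and returns this machine together with $\alpha$ to within $\delta$. We also prove a decidable dichotomy: $K$ correct digits either require $2^{\Omega(K)}$ samples or can be obtained from $2^{O(\sqrt K)}$ samples.

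## 1 Introduction

An accurate NN may exist and still be out of reach of algorithms. Generalised hardness of approximation (GHA) describes this gap through phase transitions [2–4]. Thesing and Hansen [1] showed that if an algorithm can evaluate a family of functions to accuracy $\epsilon$ from point samples, then an algorithm can produce NNs that approximate the family to accuracy $12\epsilon$. Their sample bound is the size of a full grid. They call for a classification of the NNs that can be computed to a given accuracy. In particular, they ask which function classes need fewer samples, and they ask for a theory that locates phase transitions by matching upper and lower bounds.

Sampling bounds are known for particular classes of networks [5–8], through constructions designed for those classes. These constructions need not survive weight sharing, sparsity or a stability constraint. For a general architecture it is not evident that the sampling complexity follows a power law, or that an efficient algorithm attains it.

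Classical hardness of approximation offers a model for an answer. Assuming the Unique Games Conjecture, one algorithm is optimal for every constraint satisfaction problem, and its threshold can be computed to any precision [9, 10]. We therefore ask:

*Does every architecture have a sharp phase transition, and can one procedure both locate it and attain it?*

For semialgebraic architectures the answer is yes, with no complexity assumption.

**Theorem 1.1** (Informal version of Theorems 4.1 and 4.2) *Fix a continuous semialgebraic architecture with bounded weights, as in Definition 3.1. There is a number $\alpha\ge0$, computable from the architecture to any precision, such that computing its NNs to uniform accuracy $\epsilon\to0$ has the phase transition*

$$
\underbrace{\qquad\qquad s<\alpha\qquad\qquad}_{\text{no method succeeds with }\epsilon^{-s}\text{ exact samples}}\quad\Bigg|\quad\underbrace{\qquad\qquad s>\alpha\qquad\qquad}_{\text{a Turing machine succeeds in time }\epsilon^{-s}}
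$$

*It is decidable whether $\alpha=0$, and in that case $\exp(O(\sqrt{\log(1/\epsilon)}))$ samples suffice.*

Quantifier elimination decides whether a given number of samples suffices. This does not determine the asymptotics, because the formula grows with the number of samples. Our main step is to show that nearly optimal sampling strategies and nearly hardest input distributions can both be described by formulas that do not grow as $\epsilon\to0$.

## 2 Theoretical preliminaries: sampling and semialgebraic sets

We prove lower bounds in a generous model of computation and upper bounds in a restrictive one. Let $\mathcal F$ be a family of functions on $[0,1]^d$.

**Definition 2.1** (Exact model) A deterministic method with $n$ samples chooses $n$ points adaptively, observes the exact values of $f\in\mathcal F$ there, and returns an arbitrary function $\hat f$. Let $n_{\rm det}(\epsilon)$ be the least $n\ge1$ for which some method achieves $\|f-\hat f\|_\infty\le\epsilon$ for all $f\in\mathcal F$. A randomised method is a random choice of a deterministic one, with jointly measurable success event. Define $n_{\rm ran}(\epsilon)$ in the same way, requiring success probability at least $1/2$ for each $f$.

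**Definition 2.2** (Extended model) An algorithm is a deterministic Turing machine with a sampling oracle. Given a dyadic point $x$ and an integer $j$, the oracle returns a $j$-digit binary fraction, together with an integer part, within $2^{-j}$ of $f(x)$. The algorithm must succeed for every such oracle. Time is counted in bit operations.

This is the model of [1], with grid values requested one at a time.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is, and a *semialgebraic family* consists of the fibres of one semialgebraic set. We use four standard facts. Their effective parts assume rational coefficients.

- **(S1)** First-order formulas over the ordered field $\mathbb R$ define semialgebraic sets, and quantifiers can be eliminated effectively. A first-order property of $\epsilon$ thus holds for all small $\epsilon>0$ or fails for all small $\epsilon>0$, and one can decide which [11].
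- **(S2)** A positive semialgebraic function $t(\rho)$ is asymptotic to $C\rho^q$ as $\rho\to0^+$, with $C>0$ and $q\in\mathbb Q$ [12]. By (S1) one can therefore find an integer $c\geq 1$ with $t(\rho)>\rho^c$ for small $\rho$.
- **(S3)** Bound the number of variables, free and quantified, and the degrees. A formula of length $L$ then defines a set with $L^{O(1)}$ connected components. If $L$ is the bit length, then in time $L^{O(1)}$ one can eliminate quantifiers, list the sign vectors of the polynomials, find an algebraic point of a nonempty set, and list the intervals of a subset of $\mathbb R$. This is cylindrical algebraic decomposition [11].
- **(S4)** For a semialgebraic family of subsets of $\mathbb R^m$, one can compute an odd $k$ with the following property. Every finite nonempty $Q\subset\mathbb R^m$ contains a $k$-tuple, with repetitions allowed, in which each set of the family has relative frequency within $1/4$ of its relative frequency in $Q$ [13, 14].

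## 3 Neural networks and architectures

**Definition 3.1** An *architecture* is a pair $\mathcal A=(f,\Theta)$, where $f:[0,1]^m\times[0,1]^d\to\mathbb R$ is continuous, $\Theta\subset[0,1]^m$ is nonempty and closed, and both are given by first-order formulas with rational coefficients. We write $f_a=f(a,\cdot)$. The NNs of $\mathcal A$ form the family $\mathcal F=\{f_\theta:\theta\in\Theta\}$.

Bounded weights can be rescaled to the unit cube. The definition covers ReLU and its powers, spline activations, max pooling, convolutions, skip connections and multiplicative gates. The set $\Theta$ can impose sparsity, low rank, quantisation or spectral norm bounds. It can also require $f_\theta$ to be convex, monotone or 1-Lipschitz. Transcendental layers, such as softmax, are not covered.

**Example 3.2** For rational $0<s\le d$ consider
$$f_{v,t}(x)=\max\{0,\ v-v^{1-s/d}\|x-t\|_1\},\qquad (v,t)\in[0,1]^{1+d},$$
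with $v^0=1$. This is a ReLU network with two hidden layers, in which a shared weight is tied to a bias. We show in Section 5.7 that its exponent is $\alpha=s$. Thus every positive rational number occurs.

## 4 The main theorems – Where is the phase transition?

**Theorem 4.1** *For every architecture $\mathcal A$ as in Definition 3.1 there is $\alpha\in[0,\infty)$ with the following properties.*

*(i) We have*
$$\lim_{\epsilon\to0}\frac{\log n_{\rm ran}(\epsilon)}{\log(1/\epsilon)}=\lim_{\epsilon\to0}\frac{\log n_{\rm det}(\epsilon)}{\log(1/\epsilon)}=\alpha .$$

*(ii) For each $\delta>0$ there is an algorithm in the extended model which, for all sufficiently small $\epsilon=2^{-K}$ and all $\theta\in\Theta$, returns $\hat\theta\in\Theta$ with algebraic coordinates and $\|f_{\hat\theta}-f_\theta\|_\infty\le\epsilon$. It runs in time $O(\epsilon^{-\alpha-\delta})$. It requests $O(K)$ digits of each sampled value, where this last constant depends only on $\mathcal A$.*

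*(iii) There is a Turing machine which, given $\mathcal A$ and a rational $\delta>0$, returns a rational number within $\delta$ of $\alpha$ and the program of an algorithm as in (ii).*

Approximating $\alpha$ cannot by itself establish that $\alpha=0$. The second theorem settles this case.

**Theorem 4.2** (Dichotomy) *Every architecture as in Definition 3.1 satisfies exactly one of*
$$n_{\rm ran}(2^{-K})\ge2^{\Omega(K)}\qquad\text{and}\qquad n_{\rm det}(2^{-K})\le2^{O(\sqrt K)} .$$
*There is a Turing machine which, given $\mathcal A$, decides which one holds.*

### 4.1 Implications, future work and connection to previous work

For a fixed architecture, exact arithmetic, randomness, unlimited computation and the freedom to return something other than a NN do not improve the exponent. Intermediate sampling complexities, such as $2^{K^{2/3}}$ or $2^{K/\log K}$, do not occur.

The results are asymptotic and assume that the target belongs to the architecture. The constants can be enormous, and we do not claim that computing $\alpha$ is efficient. The following questions remain open.

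- *Rationality.* Is $\alpha$ always rational?
- *The size of the gap.* Can $2^{O(\sqrt K)}$ be replaced by $K^{O(1)}$?
- *Transcendental layers.* Does Theorem 4.1(i) extend to networks that combine ReLU and softmax?

The closest earlier work is the following.

- *Sampling complexity of NNs.* Grohs and Voigtlaender [5] bound sampling rates on NN approximation spaces; see also [7, 8]. The bounds of Berner, Grohs and Voigtlaender [6] give $\alpha=d$ for sufficiently wide, fully connected ReLU networks with bounded weights and at least two hidden layers.
- *Tame parametric families.* Semialgebraic and o-minimal families have finite sample complexity in statistical learning [14, 15], where the error is averaged over a distribution. Sontag [16] shows that finitely many exact experiments identify a member of an analytic family.
- *Learning from queries.* Lemma 5.7 adapts the halving argument that relates query complexity to certificates [17, 18], and Lemma 5.8 is the usual adversary argument. Our task is to determine the size of these certificates and to construct them quickly.
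- *Covering problems and definable volumes.* The pruning in Section 5.5 is in the spirit of reweighting methods for positive linear programs and set cover [19, 20]. Volumes in tame families are described precisely by Comte, Lion and Rolin [21]. We use an elementary, effective substitute.

## 5 Proofs

Distances in cubes are taken in the maximum norm, and $|S|$ denotes Lebesgue measure. Throughout, $\epsilon$ is sufficiently small, and $u\lesssim v$ means $u\le(\log(1/\epsilon))^{O(1)}v$. Constants may depend on $\mathcal A$ and on fixed exponents, but not on $\epsilon$ or on real parameters.

A set depending on $\epsilon$ is *simple* if it has a first-order description with $O(1)$ variables, degrees $O(1)$ and length $\lesssim1$. Real coefficients are allowed. It is *explicit* if the coefficients are rational and the bit length is $\lesssim1$. Fixed first-order constructions preserve both properties.

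### 5.1 A definable volume

Let $\ell\in(0,1]^n$ and $[\ell]=\ell_1\cdots\ell_n$. Call $S\subset[0,1]^n$ *$\ell$-thick* if there is a closed interval $I$ of length $\ell_1$ such that the slice $\{z:(y,z)\in S\}$ is $(\ell_2,\dots,\ell_n)$-thick for all $y\in I$. In dimension zero, thick means nonempty. Put
$$V(S)=\sup\big(\{0\}\cup\{[\ell]:S\text{ is }\ell\text{-thick}\}\big).$$
Then $V$ is monotone and first-order definable, and $V(S)\le|S|$ by Fubini's theorem. An $\ell$-thick set contains a point of the lattice $\prod_i\ell_i\mathbb Z$, found one coordinate at a time.

**Lemma 5.1** *Let $Y\subset[0,1]^n$ be simple and let $w\ge\epsilon^{O(1)}$.*

*(i) If $V(Y)\le w$, then $|Y|\lesssim w$. In particular, $V(Y)\gtrsim|Y|$ whenever $|Y|\ge\epsilon^{O(1)}$.*

*(ii) There is a set $Q\subset Y$ of $\lesssim|Y|/w$ dyadic points with $O(\log(1/\epsilon))$ digits, such that every simple $S\subset Y$ disjoint from $Q$ has $|S|\lesssim w$. If $Y$ and $\{w\}$ are explicit, then $Q$ can be listed in time $\lesssim1+|Y|/w$.*

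We call $Q$ a *$w$-net* of $Y$. Its construction does not depend on the bounds for the description of $S$.

*Proof.* Define pieces $Y_\ell\subset Y$ by induction on $n$, taking $Y$ itself when $n=0$. Intersect $Y$ with each line parallel to the last axis, and let $Y'$ be the union of the components with length in $(\ell_n,2\ell_n]$. Let $\pi$ delete the last coordinate, and put
$$Y_\ell=Y'\cap\pi^{-1}\big((\pi Y')_{(\ell_1,\dots,\ell_{n-1})}\big).$$
From now on all $\ell_i$ lie in $\{2^{-1},2^{-2},\dots\}$. Induction and (S3) give three properties.

1. The pieces cover $Y$ up to a null set.
2. A nonempty piece $Y_\ell$ is $\ell$-thick.
3. The projection of $Y_\ell$ to the first $i$ coordinates meets each line in direction $i$ in $\lesssim1$ components, each of length at most $2\ell_i$.

Thus $|Y_\ell|\lesssim[\ell]$. The pieces with $[\ell]\le w$ therefore have total measure $\lesssim\sum_{2^{-j}\le w}j^{n-1}2^{-j}\lesssim w$. If $V(Y)\le w$, all other pieces are empty. This proves the first claim in (i). The second follows by taking $w=\max(V(Y),\epsilon|Y|)$.

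For (ii), let $Q$ be the union of the sets $Y_\ell\cap\prod_i\ell'_i\mathbb Z$ over all pairs with $[\ell]>w$, $[\ell']>w$ and $\ell_i'\le2\ell_i$ for every $i$. There are $\lesssim1$ pairs. For each nonempty $Y_\ell$, list the lattice points of its successive projections. By properties 2 and 3, their number at every stage is $\lesssim[\ell]/[\ell']\le|Y|/w$. Together with (S3), this gives the size and time bounds.

Suppose $S$ misses $Q$, and let $[\ell],[\ell']>w$. If $(S\cap Y_\ell)_{\ell'}$ were nonempty, it would be $\ell'$-thick. Property 3 would force $\ell'_i\le2\ell_i$, and the piece would contain a point of $Q$. So, up to a null set, $S$ is covered by the pieces $Y_\ell$ with $[\ell]\le w$ and the pieces $(S\cap Y_\ell)_{\ell'}$ with $[\ell]>w\ge[\ell']$. Their total measure is $\lesssim w$. ∎

### 5.2 Reference functions and the choice of precision

By uniform continuity and (S2), compute an integer $h\ge1$ such that, for small $\rho$,
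$$\|(a,x)-(a',x')\|\le\rho^h\quad\Longrightarrow\quad|f_a(x)-f_{a'}(x')|\le\rho .\tag{1}$$
Sampling on a grid gives $n_{\rm det}(\epsilon)=O(\epsilon^{-dh})$. Put $s_0=dh+1$.

Let $k$ be given by (S4) for the sets $\{a:f_a(x)\ge y\}$ and $\{a:f_a(x)\le y\}$. For $\gamma=(a_1,\dots,a_k)\in\Gamma=[0,1]^{mk}$ define the *reference function*
$$g_\gamma(x)=\operatorname{median}\big(f_{a_1}(x),\dots,f_{a_k}(x)\big).$$
It satisfies (1) as well. By (S4), every finite nonempty $Q\subset[0,1]^m$ has a *centre*: a tuple $\gamma\in Q^k$ such that, at every $x$, each of the inequalities $f_a(x)\ge g_\gamma(x)$ and $f_a(x)\le g_\gamma(x)$ holds for at least a quarter of the $a\in Q$.

Describe the relation $|f_a(x)-g_\gamma(x)|>y$ without quantifiers, using $b\geq1$ polynomials. Let $\varphi(a)\in\mathbb R^D$ list the monomials in $a$, including $1$, up to a positive degree that bounds the degrees of these polynomials. Then $1\le\|\varphi(a)\|_2\le\sqrt D$, and we have:

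**(L)** For fixed $\gamma,x,y$, the truth of $|f_a(x)-g_\gamma(x)|>y$ depends only on the signs, in $\{-,0,+\}$, of $b$ linear forms in $\varphi(a)$.

For a linear subspace $E\subset\mathbb R^D$, let $U(E,\lambda)$ be its closed Euclidean $\lambda$-neighbourhood and put $T(E,\lambda)=\varphi^{-1}(U(E,\lambda))$. We identify subspaces with their orthogonal projections and compare them in the operator norm.

**Lemma 5.2** *If $E,E'$ have dimension $r$ and distance at least $\tau>0$, then $U(E,\lambda)\cap U(E',\lambda)\subset U(F,3\lambda/\tau)$ for some subspace $F$ of dimension $r-1$.*

*Proof.* The distance is the largest singular value of $(I-P_{E'})|_E$, and it is at most $1$. Let $e\in E$ be a corresponding unit right singular vector and put $F=E\cap e^\perp$. For $z$ in the intersection, $\tau|\langle P_Ez,e\rangle|\le\operatorname{dist}(P_Ez,E')\le2\lambda$. Hence $\operatorname{dist}(z,F)\le\lambda+2\lambda/\tau$. ∎

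We also use the fact that a connected set covered by $n$ balls of radius $\tau$ has diameter at most $2n\tau$.

The next two lemmas will turn a lower bound for inexact samples into one for exact samples. It is essential that the exponent $u$ below does not depend on the description of $A$.

**Lemma 5.3** *Given an integer $c\ge1$, one can compute an integer $u$, depending only on $c,D,s_0$, with the following property. If $A\subset[0,1]^m$ is simple and $|A|\ge\epsilon^{O(1)}$, then there are $\rho\in[\epsilon^u,\epsilon^{s_0}]$, a subspace $E$ of some dimension $r\ge1$, and a simple set $A^*\subset A\cap T(E,\rho^c)$ such that $|A^*|\gtrsim|A|$ and*
$$|A^*\cap T(F,\rho)|\lesssim\epsilon^{s_0}|A|\qquad\text{whenever }\dim F=r-1 .$$

*Proof.* Put $v=|A|$, $p_r=\epsilon^{s_03^{D-r}}$, $\rho_0=\epsilon^{s_0}$ and $\rho_r=\epsilon p_r\rho_{r-1}^{c+1}$. Define $u$ by $\rho_D=\epsilon^u$. Until the conclusion is reached, we construct simple sets $A_r\subset A$ with $|A_r|\ge2^{-r}v$ and
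$$V(A_r\cap T(F,\rho_r))<p_rv\qquad\text{whenever }\dim F=r .\tag{2}$$
The set $A_0=A$ qualifies because $\|\varphi\|_2\ge1$. Given $A_{r-1}$, define the simple set
$$\mathcal H=\{E:\dim E=r,\ V(A_{r-1}\cap T(E,\rho_r))\ge p_rv\},$$
and put $\tau=3\rho_r/\rho_{r-1}$.

Suppose that $\mathcal H$ has $n=\lceil2/p_r\rceil$ members at mutual distances at least $\tau$. The corresponding sets $A_{r-1}\cap T(E,\rho_r)$ have measure at least $p_rv$. By Lemma 5.2, (2) and Lemma 5.1(i), their pairwise intersections have measure $\lesssim p_{r-1}v=p_r^3v$. Their union then has measure at least $(2-o(1))v$, which is impossible.

So $n$ balls of radius $\tau$ cover $\mathcal H$. Each of its $\lesssim1$ components has diameter at most $2n\tau\le18\epsilon\rho_{r-1}^c$. Choosing one $E_j$ in each component gives
$$W:=A_{r-1}\cap\bigcup_{E\in\mathcal H}T(E,\rho_r)\ \subset\ \bigcup_jT(E_j,\rho_{r-1}^c).$$
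If $|W|\ge|A_{r-1}|/2$, then some $A^*=A_{r-1}\cap T(E_j,\rho_{r-1}^c)$ has measure $\gtrsim v$. In that case (2) and Lemma 5.1(i) give the conclusion with $\rho=\rho_{r-1}$. Otherwise $A_r=A_{r-1}\setminus W$ has the required properties.

If the construction reaches $r=D$, then $\mathbb R^D\in\mathcal H$ by Lemma 5.1(i). Hence $W=A_{D-1}$ and the construction stops. ∎

**Lemma 5.4** *One can compute an integer $c\ge1$ such that the following holds for small $\rho$, with $\sigma=\rho^c$. For every subspace $E$ and every $\gamma\in\Gamma$ there are a subspace $E'$ of the same dimension and $\gamma'\in\Gamma$ within $\rho$ of $\gamma$, such that the sets*
$$Y=\{a\in T(E,\sigma):\operatorname{dist}(a,\Theta)\le\sigma\},\qquad Y'=\Theta\cap T(E',0)$$
*have two properties.*

*(a) Every $a\in Y$ is within $\rho$ of a point of $Y'$.*

*(b) For every $x$ there is $x'$ such that, for all $a\in Y$: if $f_\theta(x)\ne g_{\gamma'}(x)$ for all $\theta\in Y'$ within $2\rho$ of $a$, then $|f_a(x')-g_\gamma(x')|>\sigma$.*

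*Proof.* The assertion is a first-order property of $(\rho,\sigma)$, and it persists when $\sigma$ decreases. By (S2) it suffices to find some $\sigma>0$ for each fixed $\rho$.

Fix $(E',\gamma')$ and write $Y'$ as a finite union of compact sets $Y_j$ of diameter at most $\rho$. For each $x$, let $I(x)$ be the set of indices $j$ such that $f_\theta(x)\ne g_{\gamma'}(x)$ throughout $Y_j$. Choose one representative $x_I$ for each of the finitely many values $I$ of $I(x)$. By compactness there is $\lambda\in(0,\rho)$ such that $|f_a(x_I)-g_\gamma(x_I)|>\lambda$ whenever $\gamma$ is within $\lambda$ of $\gamma'$ and $a$ is within $\lambda$ of some $Y_j$ with $j\in I$.

Again by compactness, there is $\sigma\in(0,\lambda)$ such that $Y$ lies within $\lambda$ of $Y'$ whenever $E$ is within $\sigma$ of $E'$. If $Y'$ is empty, this means that $Y$ is empty.

Now let $(E,\gamma)$ be within $\sigma$ of $(E',\gamma')$. Property (a) holds. For (b), take $x'=x_{I(x)}$. A point $a\in Y$ is within $\lambda$ of some $Y_j$, so all of $Y_j$ is within $2\rho$ of $a$. The hypothesis of (b) then gives $j\in I(x)$, and the conclusion follows.

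Finitely many such neighbourhoods cover the compact space of pairs $(E,\gamma)$. Take the least of their values of $\sigma$. ∎

We now fix the precision. Take $c$ from Lemma 5.4, and take $u$ from Lemma 5.3 applied with $2c$. Put
$$\kappa=2cu+1,\qquad\eta=\epsilon^\kappa,\qquad\zeta=\eta^h .$$
The integer $\kappa$ depends only on $\mathcal A$. Moving the arguments of $f$ or $g$ by at most $\zeta$ changes the value by at most $\eta$. Define
$$\Theta_\gamma=\{\theta\in\Theta:\|f_\theta-g_\gamma\|_\infty\ge\epsilon\},\qquad A_\gamma=\{a\in[0,1]^m:\operatorname{dist}(a,\Theta_\gamma)\le\zeta\}.$$

**Definition 5.5** A finite set $H\subset[0,1]^d$ is a *test set for $\gamma$ with margin $\beta$* if every $\theta\in\Theta_\gamma$ satisfies $|f_\theta(x)-g_\gamma(x)|>\beta$ for some $x\in H$.

**Definition 5.6** A simple set $A\subset A_\gamma$ is *$t$-hard* if $|A|\ge\epsilon^{O(1)}$ and, for every $x\in[0,1]^d$,
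$$\big|\{a\in A:|f_a(x)-g_\gamma(x)|>8\eta\}\big|\lesssim\epsilon^t|A| .$$

### 5.3 Test sets give an algorithm

**Lemma 5.7** *Let $\epsilon=2^{-K}$, and suppose that every $\gamma$ has a test set with margin $3\eta$ and at most $n$ points, where $n\geq1$. Then $n_{\rm det}(2\epsilon)\lesssim n$.*

*Suppose also that, for dyadic $\gamma$ with $O(K)$ digits, such a set of dyadic points with $O(K)$ digits can be listed in time $T$. Then for each rational $\delta>0$ an algorithm returns $\hat\theta\in\Theta$ with error at most $2\epsilon$ in time $\lesssim T+\epsilon^{-\delta}$, using samples of accuracy $\eta$.*

*Proof.* Let $\theta$ be the unknown parameter. We maintain a set $C$, initially $[0,1]^m$, which always contains the $\zeta$-neighbourhood of $\theta$ in the cube. Hence $|C|\ge\zeta^m$.

Fix a rational $\delta_1>0$. Phase $i=0,1,\dots$ begins by computing an $\epsilon^{(i+1)\delta_1}$-net $Q$ of $C$. It then repeats the following round until $Q\cap C$ is empty.

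1. Find a centre $\gamma$ of $Q\cap C$. Sample $f_\theta$ to accuracy $\eta$ on a test set for $\gamma$.
2. If every answer is within $2\eta$ of the corresponding value of $g_\gamma$, return any $\hat\theta\in\Theta\setminus\Theta_\gamma$ and halt.
3. Otherwise choose one answer $y$, at a point $x$, with $|y-g_\gamma(x)|>2\eta$. Replace $C$ by $\{a\in C:|f_a(x)-y|\le2\eta\}$.

In step 2 the test set property gives $\theta\notin\Theta_\gamma$. So $\hat\theta$ exists, and $\|f_{\hat\theta}-f_\theta\|_\infty<2\epsilon$.

Step 3 retains the $\zeta$-neighbourhood of $\theta$. All retained values $f_a(x)$ lie strictly on one side of $g_\gamma(x)$, so at least a quarter of $Q\cap C$ is removed.

We claim that at the start of each fixed phase $i$ the set $C$ is simple and $|C|\lesssim\epsilon^{i\delta_1}$. This holds for $i=0$. If it holds for $i$, then $Q$ has $\lesssim\epsilon^{-\delta_1}$ points, so the phase has $O(K)$ rounds. Each round adds one constraint, so $C$ remains simple. At the end of the phase $C$ misses $Q$, and Lemma 5.1(ii) gives the claim for $i+1$.

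Since $|C|\ge\epsilon^{\kappa hm}$, the procedure halts within a bounded number of phases. It therefore uses $O(Kn)$ samples.

Under the second hypothesis, all these sets are explicit. A centre is found by trying all $k$-tuples and listing the sign vectors, as $x$ varies, of the comparisons with $g_\gamma(x)$. By (S3) this takes time $\lesssim\epsilon^{-C_0\delta_1}$, where $C_0\ge1$ is computable from $\mathcal A$ alone. Choose $\delta_1=\delta/C_0$. Lemma 5.1(ii) and (S3) bound the remaining operations, including the choice of an algebraic $\hat\theta$. ∎

### 5.4 Hard sets give a lower bound for exact samples

**Lemma 5.8** *Let $g$ be continuous, and let $\nu$ be a probability measure on $\{\theta\in\Theta:\|f_\theta-g\|_\infty\ge\epsilon/2\}$. Suppose that $\nu\{\theta:f_\theta(x)\ne g(x)\}\le q$ for every $x$. Then $n_{\rm ran}(\epsilon/5)\ge1/(4q)$.*

*Proof.* Run a deterministic method with $n$ samples on $g$, extending it arbitrarily where it is undefined. Let $\hat f$ be its output. Outside a set of $\nu$-measure at most $nq$, the function $f_\theta$ gives the same answers and hence the same output.

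Suppose that $\hat f$ is $\epsilon/5$-accurate for some $\theta_0$ with $\|f_{\theta_0}-g\|_\infty\ge\epsilon/2$. Choose $x_0$ attaining this norm. Every $\theta$ for which $\hat f$ is $\epsilon/5$-accurate then has $f_\theta(x_0)\ne g(x_0)$, and these $\theta$ have measure at most $q$.

The method thus succeeds on a set of measure at most $(n+1)q\le2nq$. Averaging over the random choice of method finishes the proof. ∎

**Lemma 5.9** *Let $t\le s_0$. If a $t$-hard set exists for every small $\epsilon$, then $n_{\rm ran}(\epsilon/5)\gtrsim\epsilon^{-t}$.*

*Proof.* Let $A\subset A_\gamma$ be $t$-hard. Lemma 5.3, with $2c$ in place of $c$, gives $\rho,E,r,A^*$. Apply Lemma 5.4 to $(E,\gamma)$ with $\rho^2$ in place of $\rho$. By the choice of $\kappa$, the number $\sigma=\rho^{2c}$ exceeds $8\eta$ and $\zeta$. In particular $A^*\subset Y$.

For $a\in A^*$, let $\theta(a)$ be the lexicographically first nearest point of $Y'$. Let $\nu$ be the law of $\theta(a)$ for $a$ uniform in $A^*$. Since $\rho^2\le\epsilon^{2h}$, (1) gives
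$$\|f_{\theta(a)}-g_{\gamma'}\|_\infty\ge\epsilon-\eta-2\epsilon^2\ge\epsilon/2 .$$

Fix $x$, and take $x'$ from Lemma 5.4(b). If $f_{\theta(a)}(x)\ne g_{\gamma'}(x)$, then one of two cases occurs.

In the first case $|f_a(x')-g_\gamma(x')|>8\eta$. This has probability $\lesssim\epsilon^t$, because $A$ is $t$-hard and $|A^*|\gtrsim|A|$.

In the second case some $\theta'\in Y'$ within $2\rho^2$ of $a$ has $f_{\theta'}(x)=g_{\gamma'}(x)$. Apply (L) to $(\gamma',x,0)$. One of its $b$ forms has different signs at the points $\varphi(\theta(a))$ and $\varphi(\theta')$ of $E'$. The kernel $F$ of this form in $E'$ has dimension $r-1$, and it meets the segment between the two points. Since $\varphi$ is Lipschitz, $\operatorname{dist}(\varphi(a),F)=O(\rho^2)$, so $a\in T(F,\rho)$. There are at most $b$ possible subspaces $F$. By Lemma 5.3, this case has probability $\lesssim\epsilon^{s_0}\le\epsilon^t$.

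Lemma 5.8 now applies with $g=g_{\gamma'}$ and $q\lesssim\epsilon^t$. ∎

### 5.5 Deciding between test sets and hard sets

**Proposition 5.10** *Given $\mathcal A$ and rationals $0<s\le s_0$ and $\delta>0$, a Turing machine returns one of the following answers, and the corresponding statement is true.*

- ***Easy.*** *For all small $\epsilon$, every $\gamma$ has a test set with margin $5\eta$ and $\lesssim\epsilon^{-s-\delta}$ points. If $\epsilon=2^{-K}$ and $\gamma$ is dyadic with $O(K)$ digits, then such a set of dyadic points with $O(K)$ digits can be listed in time $\lesssim\epsilon^{-s-\delta}$.*
- ***Hard.*** *For all small $\epsilon$, some $\gamma$ has an $(s-2\delta)$-hard set.*

*Proof.* Let $R=\{(a,x):|f_a(x)-g_\gamma(x)|>6\eta\}$, with fibres $R_a\subset[0,1]^d$ and $R^x\subset[0,1]^m$. Fix an integer $J$ with $J\delta>\kappa h\max(m,d)$.

We alternately discard parameters that are easy to detect and sample points that detect little. Put $A_0=A_\gamma$. For $0\le i<J$, start from $A_{i,0}=A_i$ and $X_{i,0}=[0,1]^d$. For $0\le j<J$ set
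$$
\begin{aligned}
A_{i,j+1}&=\{a\in A_{i,j}:V(R_a\cap X_{i,j})<\epsilon^{s+j\delta}\},\\
X_{i,j+1}&=\{x\in X_{i,j}:V(R^x\cap A_{i,j+1})\ge\epsilon^{s+(i-1)\delta}\},
\end{aligned}
$$
and then put $A_{i+1}=A_{i,J}$. The number of steps does not depend on $\epsilon$. So all these sets are defined by fixed formulas in the parameters $(\gamma,\epsilon)$, and the formulas can be computed.

Suppose $V(A_i)\le\epsilon^{i\delta}$. Fubini's theorem and Lemma 5.1(i) give
$$|X_{i,j+1}|\,\epsilon^{s+(i-1)\delta}\le\big|R\cap(A_{i,j+1}\times X_{i,j})\big|\lesssim\epsilon^{i\delta}\,\epsilon^{s+j\delta}.$$
Therefore
$$V(A_i)\le\epsilon^{i\delta}\quad\Longrightarrow\quad|X_{i,j}|\lesssim\epsilon^{j\delta}\quad(0\le j\le J).\tag{3}$$

Consider the following first-order property of $\epsilon$: *for all $\gamma$ and all $i\le J$, we have $V(A_i)\le\epsilon^{i\delta}$.* By (S1) it holds for all small $\epsilon$ or fails for all small $\epsilon$. The machine decides which, and answers Easy or Hard accordingly.

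*Suppose that the property holds.* For $0\le i,j<J$ take an $\epsilon^{s+(j+1)\delta}$-net of $X_{i,j}$, and let $H$ be the union of these nets. By (3) and Lemma 5.1(ii), $H$ satisfies the size and time bounds.

Let $\theta\in\Theta_\gamma$. Since $|A_J|\lesssim\epsilon^{J\delta}$, we have $|A_J|<\zeta^m$. So some $a$ within $\zeta$ of $\theta$ was discarded at some step $(i,j)$. Then $|R_a\cap X_{i,j}|\ge\epsilon^{s+j\delta}$, which is too large for this set to miss the net. Hence some $x\in H$ lies in $R_a$, and $|f_\theta(x)-g_\gamma(x)|>5\eta$.

*Suppose that the property fails.* Choose $\gamma$ for which it fails, and let $i$ be least with $V(A_{i+1})>\epsilon^{(i+1)\delta}$. Put $A=A_{i+1}$. Every $\tilde x\notin X_{i,J}$ was discarded at some step, so $V(R^{\tilde x}\cap A)<\epsilon^{s+(i-1)\delta}$. It follows that
$$|R^{\tilde x}\cap A|\lesssim\epsilon^{s-2\delta}|A| .$$
By (3), $|X_{i,J}|<\zeta^d$. Thus every $x$ is within $\zeta$ of such a point $\tilde x$, and $|f_a(x)-g_\gamma(x)|>8\eta$ implies $a\in R^{\tilde x}$. So $A$ is $(s-2\delta)$-hard. ∎

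*Proof of Theorem 4.1.* Define
$$\alpha=\liminf_{\epsilon\to0}\frac{\log n_{\rm ran}(\epsilon)}{\log(1/\epsilon)}\in[0,dh].$$
By Lemma 5.9, the answer Hard implies $\alpha\ge s-2\delta$. By Lemma 5.7, applied at $\epsilon/2$, the answer Easy gives an algorithm with time $\lesssim\epsilon^{-s-\delta}$ and with $\kappa(K+1)$ digits per sample. In that case, by monotonicity in $\epsilon$,
$$\alpha\le\limsup_{\epsilon\to0}\frac{\log n_{\rm det}(\epsilon)}{\log(1/\epsilon)}\le s+\delta .$$

Let $\delta=1/j$ with an integer $j\ge3$, and run Proposition 5.10 for $s=\delta,2\delta,\dots$. The answer cannot be Hard at $s=dh+3\delta\le s_0$. The first $s$ with answer Easy satisfies
$$s-3\delta\le\alpha\le s+\delta .$$
Its algorithm runs in time $O(\epsilon^{-\alpha-5\delta})$, and its program has been constructed effectively from $\mathcal A$ and $j$. Since $j$ is arbitrary and $n_{\rm ran}\le n_{\rm det}$, all three parts follow. ∎

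### 5.6 The dichotomy

**Lemma 5.11** *Fix a semialgebraic family of subsets of the Euclidean unit ball of $\mathbb R^D$, and fix $0\le r<D$. There is an integer $C$ with the following property. Let $n\ge2$ and $0<\lambda<1$. If a member $B$ lies within $\lambda$ of a union of $n$ subspaces of dimension $r$, then it lies within $n^C\lambda^{1/C}$ of a union of $C$ such subspaces.*

*Proof.* We use induction on $r$, for all families at once. The case $r=0$ is trivial.

Let $E_1,\dots,E_n$ be the given subspaces. Let $C_1$ be the constant in dimension $r-1$ for the family of sets $B\cap U(E,\lambda)$. Put $\tau=3\sqrt\lambda$ and $t=n^{C_1}\lambda^{1/(2C_1)}$. If $t\ge1$, any $C\ge2C_1$ works, so assume $t<1$.

Let $\mathcal H$ consist of the $r$-dimensional $E$ for which $B\cap U(E,\lambda)$ is not within $t$ of any union of $C_1$ subspaces of dimension $r-1$. With $\lambda$ and $t$ as further parameters, the sets $\mathcal H$ form a semialgebraic family. So they have $O(1)$ components.

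If $E$ is at distance at least $\tau$ from every $E_i$, then Lemma 5.2 places $B\cap U(E,\lambda)$ within $\sqrt\lambda$ of $n$ subspaces of dimension $r-1$. The induction hypothesis gives $E\notin\mathcal H$. Hence $n$ balls of radius $\tau$ cover $\mathcal H$, and its components have diameter at most $2n\tau$. Consequently $B\cap\bigcup_{E\in\mathcal H}U(E,\lambda)$ lies within $\lambda+2n\tau$ of $O(1)$ subspaces of dimension $r$.

The rest of $B$ belongs to a semialgebraic family. It is covered by the sets $B\cap U(E_i,\lambda)$ with $E_i\notin\mathcal H$, so it lies within $t$ of $nC_1$ subspaces of dimension $r-1$. By induction it lies within $(nC_1)^{C_2}t^{1/C_2}$ of $C_2$ such subspaces, for a constant $C_2$. Enlarge these to dimension $r$ and take $C$ sufficiently large. ∎

*Proof of Theorem 4.2.* For an invertible $D\times D$ matrix $M$, put $A(M)=\{a\in A_\gamma:\|M\varphi(a)\|_2\le1\}$. Say that $x$ *detects* $a$ if $|f_a(x)-g_\gamma(x)|>4\eta$. Call $a\in A(M)$ *$(M,\lambda)$-good* if a single $x$ detects all $a'\in A_\gamma$ with $\|M\varphi(a')-M\varphi(a)\|_2\le\lambda$. Let $B(M,\lambda)$ be the image under $M\varphi$ of the other points of $A(M)$.

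For each integer $q\ge2$, the following is a first-order sentence.

**(G$_q$)** For all $0<\epsilon<1/q$, all $\gamma$, all $M$ and all $0<\lambda<1$, the set $B(M,\lambda)$ lies within $q\lambda^{1/q}$ of a union of $q$ hyperplanes through the origin.

*Step 1: if $\alpha=0$, then some (G$_q$) holds.* Proposition 5.10 answers Easy whenever $s>2\delta$. So every $\gamma$ has a test set $H$ with margin $5\eta$ and $\epsilon^{-o(1)}$ points, uniformly in $\gamma$.

Each $a\in A(M)$ is detected by some $x\in H$. Write the $b$ forms given by (L) for $(\gamma,x,4\eta)$ in the coordinates $M\varphi$. If $M\varphi(a)$ is farther than $\lambda$ from the kernels of all the nonzero forms, then $a$ is good. Thus $B(M,\lambda)$ lies within $\lambda$ of $\epsilon^{-o(1)}$ hyperplanes. By Lemma 5.11 it lies within $\epsilon^{-o(1)}\lambda^{1/C}$ of $C$ hyperplanes, where $C$ depends only on $\mathcal A$.

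Let $t(\epsilon)$ be the infimum of the numbers $t\ge1$ such that every $B(M,\lambda)$ at accuracy $\epsilon$ lies within $t\lambda^{1/C}$ of $C$ hyperplanes. This function is semialgebraic and is at most $\epsilon^{-o(1)}$. By (S2) it is bounded near zero. Hence (G$_q$) holds for large $q$.

*Step 2: (G$_q$) implies $n_{\rm det}(\epsilon)\le e^{O(\sqrt L)}$, where $L=\log(1/\epsilon)$.* Fix $\gamma$, and put $\lambda=e^{-\sqrt L}$ and $t=q\lambda^{1/q}$. We build a $q$-ary tree of matrices. Its root is $M=I/\sqrt D$, for which $A(M)=A_\gamma$.

At a node $M$, the good points are detected by $O(\lambda^{-D})$ sample points. To see this, take a maximal $\lambda$-separated subset of their images in the unit ball, and use the sample point associated with each of its members.

Each hyperplane supplied by (G$_q$) gives a child $M'=SM/\sqrt2$, where $S$ fixes the hyperplane and multiplies its normal by $1/t$. Every point of $A(M)$ that is not good belongs to $A(M')$ for some child. Moreover,
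$$|\det M'|=2^{-D/2}t^{-1}|\det M|\ge e^{\sqrt L/(2q)}|\det M| .$$

Stop at depth $\lceil C_1\sqrt L\rceil$, for a constant $C_1$. The tree has $e^{O(\sqrt L)}$ nodes. At a leaf, $M$ has a singular value at least $D^{-1/2}\epsilon^{-C_1/(2qD)}$. So for some unit vector $w$, the polynomial $\langle w,\varphi(a)\rangle$ is $O(\epsilon^{C_1/(2qD)})$ on $A(M)$.

The Remez inequality of Brudnyi and Ganzburg [22] states that a nonzero polynomial $P$ of degree at most $p$ on $[0,1]^m$ satisfies $|\{|P|\le y\|P\|_\infty\}|\le4my^{1/p}$. Polynomials of bounded degree with unit coefficient vector have uniform norm bounded below. Hence, for $C_1$ large enough, the sets $A(M)$ at the leaves have total measure less than $\zeta^m$.

Every $\theta\in\Theta_\gamma$ is therefore within $\zeta$ of a point that is good at some node. The $e^{O(\sqrt L)}$ chosen sample points form a test set with margin $3\eta$, and Lemma 5.7 completes the step.

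Steps 1 and 2 and Theorem 4.1(i) prove the dichotomy. They also show that $\alpha=0$ if and only if some (G$_q$) holds. To decide the alternative, test (G$_2$), (G$_3$), … by (S1), while approximating $\alpha$ with increasing precision. Either one of these sentences is found to be true, or an approximation certifies that $\alpha>0$. ∎

### 5.7 The exponent in Example 3.2

For the lower bound take $v=\epsilon$ and $t$ uniform in the cube. At any $x$, the probability that $f_{v,t}(x)\ne0$ is at most $2^d\epsilon^s$. Lemma 5.8 with $g=0$ gives $\alpha\ge s$.

For the upper bound, sample exactly on a grid of mesh at most $\epsilon^{s/d}/(2d)$ with $O(\epsilon^{-s})$ points. If all values vanish, then $v<\epsilon$ and we return zero. Otherwise we have a point $x$ with a positive value.

Suppose $|x_i-t_i|\le2^{-j}$. Move the $i$-th coordinate by $\pm2^{-j-1}$, clipping to $[0,1]$, and keep the point with the largest value among the three. It has a positive value and satisfies $|x_i-t_i|\le2^{-j-1}$. Thus $O(\log(1/\epsilon))$ further samples locate $t$ to within $\epsilon^h/d$, and the value at the final point gives $v$ to within $\epsilon^h$. By (1), these parameters give error at most $\epsilon$. Hence $\alpha=s$. ∎
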